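\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|_*}

\title{Sharp Limits for Space-Time Multigrid V-Cycles\\
with Direct Coarsening for the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far Space-Time Multigrid with direct coarsening, by four in
time and two in space, can be improved by changing its components. We consider
the heat equation on the unit cube in $D$ dimensions, discretized by centered
finite differences and Backward Euler, with $\sigma=\tau/h^2$. Smoothers and
transfer operators may be arbitrary linear maps of bounded forward reach in
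time, measured by an integer $d\ge3$, and the coarsest problem may be any
one-step scheme. Convergence is measured uniformly in the number of time steps.
First, we compute the infimum of the convergence factor over all such stationary
two-level cycles. For $D=1$ and $h\to0$ with $\sigma$ fixed, it tends to
$\big(2/(1+\sqrt{1+4\sigma})\big)^{4d}$, and no fixed acceleration polynomial
improves it. Second, for fixed $d$ and $\sigma\le1$, the best stationary V-cycles
need $\Theta(\sigma^{-1})$ iterations to halve the error. Third, if the cycle may
change between iterations, the optimal number on sufficiently deep hierarchies
is $\Theta(\sigma^{-D/(D+2)})$, that is $\Theta(\sigma^{-1/3})$ in one dimension.
Hence no choice of such components makes direct coarsening robust as
$\sigma\to0$. The cycles that show sharpness use the spatial eigenvectors and are
not meant as practical solvers.
\end{abstract}

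\section{Introduction}

When an evolution problem is solved on more processors than its spatial
discretization can use, the remaining concurrency has to come from the time
direction. Parareal~\cite{LMT} and Multigrid Reduction-in-Time
(MGRIT)~\cite{MGRIT} provide it with coarse grids in time, and space-time
multigrid methods~\cite{HV,GN} coarsen in space as well; see~\cite{GWZ} for a
survey.

We are concerned with the Space-Time Multigrid algorithm (STMG) of Gander and
Neum\"uller~\cite{GN}. It uses a block-Jacobi smoother, and it decides from the
ratio $\sigma=\tau/h^2$ on each level whether to coarsen in space. Chaudet-Dumas,
Gander and Pogo\v{z}elskyt\.{e}~\cite{CGP} removed this decision by a direct
coarsening from $(\tau,h)$ to $(4\tau,2h)$, which leaves $\sigma$ unchanged. They
optimized the damping parameter, analytically for the smoother and numerically
for the whole cycle. Their optimal smoothing factor is still
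$1-2\sigma+O(\sigma^2)$ for small $\sigma$. This leaves open whether the loss is
due to the smoother, the transfer operators and the rediscretized coarse problem,
or to the grids themselves.

The analyses we know do not answer this question. The bounds
in~\cite{Sou,GLRS} concern given algorithms, and~\cite{JLZ,LLZZ} optimize the
coarse propagator of Parareal. The closest result is due to Angel, G\"otschel and
Ruprecht~\cite[Theorem~3.1]{AGR}. For Parareal applied to a normal problem with
$s$ coarse spatial unknowns, they bound the norm of the iteration matrix from
below by the $(s+1)$-st singular value of the fine propagator, for all coarse
propagators and spatial transfers. Their rank argument concerns one iteration. It
gives no bound on the powers of this nilpotent matrix.

Our goal is to optimize over all components at once, and we do so in three
settings. First, we find the exact limit for stationary two-level cycles
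(Theorem~\ref{thm:two}). Second, we show that the best stationary V-cycles need
of the order of $1/\sigma$ iterations for $\sigma\le1$ (Theorem~\ref{thm:stat}).
Third, we show that $k$ different V-cycles can reduce the error by
$(1+\sigma)^{-ck^{1+2/D}}$, and that this power of $k$ is optimal when there are
enough levels and time steps (Theorem~\ref{thm:change}). The analysis is carried
out for the Backward Euler discretization of the heat equation on a cube, in a
maximum norm in time, and uniformly in the number of time steps. The components
must have bounded forward reach in time, and a stationary iteration matrix must
remain bounded as the number of time steps grows. We assume no periodicity,
translation invariance or commutation, so Local Fourier Analysis is not available.

Section~\ref{sec:model} introduces the model problem and Section~\ref{sec:stmg}
the class of cycles. Section~\ref{sec:tools} collects the tools for the lower and
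upper bounds. Stationary cycles are analyzed in Section~\ref{sec:stat}, and they
are compared with changing cycles in Section~\ref{sec:change}.

\section{Model problem}\label{sec:model}

We consider $\partial_tu=\Delta u+f$ in $(0,1)^D$ with homogeneous Dirichlet
conditions and initial value $u_0$. Let $A_h$ be the centered finite difference
Laplacian with step $h=2^{-K}$, and let $Q:=I-\tau A_h$. Then $N_t$ Backward
Euler steps of size $\tau$ give the system
\begin{equation}\label{eq:system}
 L\boldsymbol u=\boldsymbol f,\qquad
 L:=\begin{pmatrix}Q\\-I&Q\\&\ddots&\ddots\\&&-I&Q\end{pmatrix},\qquad
 \boldsymbol u=(u_1,\dots,u_{N_t}).
\end{equation}
Without a source term, $\boldsymbol f=Hu_0:=(u_0,0,\dots,0)$.

The matrix $-\tau A_h$ has size $N_0=(2^K-1)^D$ and eigenvalues
\begin{equation}\label{eq:eigs}
 4\sigma\sum_{c=1}^D\sin^2(m_c\pi h/2),\qquad 1\le m_c<2^K .
\end{equation}
We order them as $0<\lambda_1\le\dots\le\lambda_{N_0}\le4D\sigma$, call the
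corresponding orthonormal eigenvectors $\varphi_i$ the \emph{modes}, and set
\[
 r_i:=\frac1{1+\lambda_i},\qquad \beta_i:=\log(1+\lambda_i).
\]
Vectors may be complex, and $|\cdot|$ is the Euclidean norm. Errors are measured
in the norm
\[
 \norm{\boldsymbol v}:=\Big(\sum_i\max_n|\langle v_n,\varphi_i\rangle|^2\Big)^{1/2},
\]
and the same symbol denotes the induced operator norm.

\begin{remark}
We have $\max_n|v_n|\le\norm{\boldsymbol v}$ and
$\norm{L^{-1}\boldsymbol f}\le\sum_n|f_n|$. Starting from zero, an error reduction
by $\varepsilon$ in our norm therefore gives an error of at most
$\varepsilon\sum_n|f_n|$ in the $L^\infty(L^2)$ norm $\max_n|v_n|$ used
in~\cite{CGP}. Our lower bounds also hold in that norm, with the same proofs.
\end{remark}

\section{Space-Time Multigrid}\label{sec:stmg}

\subsection{Grids}

Level $j=0,\dots,J$ has the steps $(4^j\tau,2^jh)$, where $1\le J<K$ and $N_t$ is
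a multiple of $4^J$. We always count time in fine steps. A vector on level $j$
thus consists of $N_j:=(2^{K-j}-1)^D$ numbers at each of the times
$4^j,2\cdot4^j,\dots,N_t$. For $j+q\le J$,
\begin{equation}\label{eq:dims}
 2^{Dq}N_{j+q}\le N_j\le2^{D(q+1)}N_{j+q}.
\end{equation}
Exactly $N_j$ multi-indices in~\eqref{eq:eigs} have all entries below $2^{K-j}$.
Since $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$, it follows for $j<J$ that
\begin{equation}\label{eq:weyl}
 \lambda_i\le\pi^2D\sigma4^{-j}\ \text{ if } i\le N_j,\qquad
 \lambda_i\ge\sigma4^{-j}\ \text{ if } i>N_{j+1}.
\end{equation}
We call the set of modes with $N_{j+1}<i\le N_j$ \emph{band} $j$. By Bernoulli's
inequality,
\begin{equation}\label{eq:band}
 r_i^{\,4^j}\le(1+\sigma)^{-1}\qquad\text{for $i$ in band $j$.}
\end{equation}

\subsection{Smoothing, transfer operators and coarse-grid solve}

A matrix acting between two levels has \emph{reach} $a$ if its block from time
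$n$ to time $m$ vanishes whenever $m>n+a$. All other blocks are arbitrary,
including those with $m<n$.

\begin{definition}\label{def:cycle}
Let $d\ge3$ be an integer. A \emph{V-cycle of reach $d$} is a step
$\boldsymbol u\leftarrow\boldsymbol u+B(\boldsymbol f-L\boldsymbol u)$, where
$B=B_0$,
\[
 B_j=S_j+P_jB_{j+1}R_j\quad(0\le j<J),\qquad B_J=L_J^{-1},
\]
and the following conditions hold.
\begin{enumerate}
\item[(i)] $S_j$ acts on level $j$ and has reach $(d-1)4^j$.
\item[(ii)] $P_j$ maps level $j+1$ to level $j$, and $R_j$ maps level $j$ to level
$j+1$. They have reaches $a_j'4^j$ and $a_j''4^j$, with integers
$a_j',a_j''\ge0$ such that $a_j'+a_j''=d+3$.
\item[(iii)] $L_J$ is an invertible matrix on level $J$ with reach $4^J$.
\end{enumerate}
Its iteration matrix is $E:=I-BL$. For $J=1$ we speak of a two-level cycle.
\end{definition}

The usual V-cycle has this form. Let $L_j$ be the operator on level $j$, of reach
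$4^j$, and let $\tilde P_j,\tilde R_j$ be the transfer operators. Write the
iteration matrices of $\nu_1$ pre-smoothing and $\nu_2$ post-smoothing steps as
$I-F_1L_j$ and $I-F_2L_j$. Then
\[
 S_j=F_1+F_2(I-L_jF_1),\qquad P_j=(I-F_2L_j)\tilde P_j,\qquad
 R_j=\tilde R_j(I-L_jF_1).
\]
A block-Jacobi step has reach $4^j$. Linear interpolation and full weighting have
reach $3\cdot4^j$. The direct strategy of~\cite{CGP} therefore has reach
$d=\nu+3$, where $\nu=\nu_1+\nu_2$. The alternating strategy studied there makes
$\eta$ further smoothing steps on the grid $(2\tau,2h)$. Absorbing this grid into
$S_j$, $P_j$ and $R_j$ gives a cycle of reach $d=\nu+2\eta+3$. The definition also
admits inexact block solves, Galerkin coarse operators, dense spatial transfers,
and components that vary in time.

\begin{definition}
Fix $\tau$, $h$ and $J$. A \emph{stationary method of reach $d$} consists of one
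V-cycle of reach $d$ for each $N_t$, such that $\sup_{N_t}\norm E<\infty$. Its
convergence factor is
\[
 \rho:=\lim_{k\to\infty}\ \sup_{N_t}\norm{E^k}^{1/k}.
\]
\end{definition}

The limit exists by submultiplicativity. The spectral radius for a fixed $N_t$
would not be informative, since already the undamped block-Jacobi iteration matrix
is nilpotent.

\section{Analysis techniques}\label{sec:tools}

\subsection{Rank across a gap in time}

The lower bounds use only one property of a cycle: few numbers can travel far in
time.

\begin{definition}
Let $\Pi_{\le t}$ and $\Pi_{>t}$ be the coordinate projections onto the times
$\le t$ and $>t$. A matrix $F$ has \emph{type} $(a,s)$ if
$\operatorname{rank}(\Pi_{>t+a}F\,\Pi_{\le t})\le s$ for all real $t$.
\end{definition}

A matrix of reach $a$ has type $(a,0)$. If $F$ and $F'$ have types $(a,s)$ and
$(a',s')$, then
\begin{equation}\label{eq:calc}
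 F+F'\text{ has type }(\max\{a,a'\},\,s+s'),\qquad
 F'F\text{ has type }(a+a',\,s+s').
\end{equation}
For the product, insert $I=\Pi_{\le t+a}+\Pi_{>t+a}$ between the factors. These
rules, and the first step of the next proof, are standard for rank-structured
matrices; see for example~\cite{SN}.

\begin{lemma}\label{lem:type}
The matrix $B$ of a V-cycle of reach $d$ has type $(a-1,s)$ in each of the
following cases:
\begin{enumerate}
\item[(i)] $a=d$ and $s=N_1$, if $J=1$;
\item[(ii)] $a=(d+3)4^J/3$ and $s=N_J$;
\item[(iii)] $a=(d+3)4^q/3$ and $s=4(d+1)N_q$, for any $1\le q\le J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be the last time of level $J$ with $m\le t$; if there is none, then
$\Pi_{\le t}=0$ on this level. Let $L_J\boldsymbol v=\boldsymbol g$, where
$\boldsymbol g$ vanishes after time $m$. The equations at the times $>m$ are
homogeneous and linearly independent, and they involve only $(v_n)_{n\ge m}$.
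Hence $(v_n)_{n\ge m}$ lies in a fixed space of dimension $N_J$. This shows that
$B_J$ has type $(-4^J,N_J)$, and (i) follows from~\eqref{eq:calc}.

If $B_q$ has type $(0,s)$, then $B_0$ has type $\big((d+3)(4^q-1)/3,\,s\big)$
by~\eqref{eq:calc}. With $q=J$ this gives (ii).

For (iii), the nonzero rows of $\Pi_{>t}S_j\Pi_{\le t}$ belong to at most $d-1$
times of level $j$. The nonzero rows of $\Pi_{>t}P_j\Pi_{\le t}$ belong to at
most $a_j'$ such times, and the nonzero columns of $\Pi_{>t}R_j\Pi_{\le t}$ to at
most $a_j''$. So $B_q$ has type $(0,s)$ with
$s=(2d+2)\sum_{j=q}^{J-1}N_j+N_J\le4(d+1)N_q$.
\end{proof}

It is convenient to regard $u_0$ as a component at time $0$. Without a source
term, a cycle then maps $(u_0,\boldsymbol u)$ to $\hat E(u_0,\boldsymbol u)$,
where
\begin{equation}\label{eq:ext}
 \hat E:=\begin{pmatrix}I&0\\BH&E\end{pmatrix}
 =I-\begin{pmatrix}0\\B\end{pmatrix}\begin{pmatrix}-H&L\end{pmatrix}.
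\end{equation}
The last factor has reach $1$. So if $B$ has type $(a-1,s)$ with $a\ge1$, then
$\hat E$ has type $(a,s)$.

\subsection{Transport of the residual}

Our constructions treat each mode separately. On a mode with $r=r_i$, the matrix
$L^{-1}$ has the entries $r^{m-n+1}$, $n\le m$. A \emph{transport map} is a
nondecreasing map $\psi$ of $\{1,\dots,N_t+1\}$ into itself with $\psi(n)\ge n$.
Let $B_\psi$ have the entries $r^{m-n+1}$ for $n\le m<\psi(n)$ and zeros
elsewhere, and let $E_\psi:=I-B_\psi L$. The correction $B_\psi$ moves a residual
located at time $n$ to time $\psi(n)$.

\begin{lemma}\label{lem:transport}
For transport maps, $E_{\psi'}E_\psi=E_{\psi'\circ\psi}$. If
$\psi(n)\ge\min\{n+T,N_t+1\}$ for all $n$, then $\|E_\psi\|_\infty\le r^T$. In
particular, $\|E_\psi\|_\infty\le1$ always holds.
\end{lemma}

\begin{proof}
Let $\chi(m)$ be the largest $n$ with $\psi(n)\le m$, or $0$ if there is none,
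and put $e_0:=0$. In the sum $e_m=\sum_{n\le m}r^{m-n+1}(L\boldsymbol e)_n$, the
terms with $n>\chi(m)$ make up $(B_\psi L\boldsymbol e)_m$. Therefore
\[
 (E_\psi\boldsymbol e)_m=r^{\,m-\chi(m)}e_{\chi(m)} .
\]
The map associated in this way with $\psi'\circ\psi$ is $\chi\circ\chi'$, which
gives the first claim. For the second, if $m\le N_t$ and $\chi(m)\ge1$, then
$\psi(\chi(m))\le m$ implies $m-\chi(m)\ge T$.
\end{proof}

The $m$-th \emph{cell} of level $j$ is $\{4^j(m-1)+1,\dots,4^jm\}$. A
\emph{block} of level $j<J$ is a cell of that level, and a block of level $J$ is
a union of consecutive cells of level $J$.

\begin{definition}
A \emph{schedule} assigns to each mode a family of disjoint blocks, subject to the
following capacity condition: for every time $n$ and every $j=1,\dots,J$, at most
$N_j$ modes have a block of level $\ge j$ that contains $n$. The transport map
$\psi_i$ of mode $i$ sends each point of one of its blocks to the first time after
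that block, and fixes all other points.
\end{definition}

The next lemma is cyclic reduction, the exact limit of MGRIT~\cite{MGRIT}, applied
to the scheduled blocks only.

\begin{lemma}\label{lem:schedule}
For every schedule there is a V-cycle of reach $3$ whose matrix $B$ acts on each
mode $i$ as $B_{\psi_i}$.
\end{lemma}

\begin{proof}
Fix a mode, with $r=r_i$, and one of its blocks $\mathcal I$. For $j$ up to the
level of $\mathcal I$, let $C_j$ be the lower triangular matrix with entries
$r^{m-n}$, indexed by the multiples of $4^j$ in $\mathcal I$. Then $B_{\psi_i}$ is
the direct sum of the matrices $rC_0$ over the blocks of the mode, extended by
zero.

Suppose that the level of $\mathcal I$ exceeds $j$. Let $n^+$ and $n^-$ denote $n$
rounded up and down to a multiple of $4^{j+1}$. Define matrices $R$, $P$ and $S$
whose only nonzero entries are
\begin{gather*}
 R_{n^+,n}=r^{\,n^+-n},\qquad P_{m,m^-}=r^{\,m-m^-}\ \text{ if }m^-\in\mathcal I,\\
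 S_{m,n}=r^{\,m-n}\ \text{ if $n\le m$ and $[n,m]$ contains no multiple of $4^{j+1}$.}
\end{gather*}
The $(m,n)$ entry of $PC_{j+1}R$ is $r^{m-n}$ if $n^+\le m^-$, and zero otherwise.
Hence $C_j=S+PC_{j+1}R$. The reaches of $S$, $P$ and $R$ are $2\cdot4^j$,
$3\cdot4^j$ and $3\cdot4^j$. If $\mathcal I$ has level $j<J$, then $C_j=(1)$, and
we stop with $S=(1)$. If $\mathcal I$ has level $J$, then $C_J$ is the inverse of
a unit lower bidiagonal matrix.

We now assemble these matrices for all modes and blocks. By the capacity
condition, at each time of level $j\ge1$ every mode that occurs can be given its
own coordinate. Unused coordinates receive zero entries, except for a diagonal
entry $1$ in $L_J$. On level $0$ we use the basis $(\varphi_i)$ and include the
factor $r$ in $S$ and $P$.
\end{proof}

\section{Analysis of stationary cycles}\label{sec:stat}

By~\eqref{eq:calc}, $\hat E^k$ has type $(ka,ks)$. This says nothing once
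$ks\ge N_0$, so it cannot bound $\rho$. To use the fact that the same cycle is
repeated, we study a minor of the resolvent.

For $1\le s<N_0$, let $\Lambda(s)$ be the unique positive solution of
\begin{equation}\label{eq:Lambda}
 \sum_{i=1}^{N_0}\Big(1-\frac{\beta_i}{\Lambda}\Big)_+=s,\qquad x_+:=\max\{x,0\}.
\end{equation}
Keeping the first $M>s$ terms and dropping the positive parts, we find
\begin{equation}\label{eq:LambdaM}
 \Lambda(s)\le\frac1{M-s}\sum_{i=1}^M\beta_i .
\end{equation}
Equality holds for $M=\#\{i:\beta_i<\Lambda(s)\}$, and this number exceeds $s$.

For $c\in\mathbb C^M$, let $Vc$ be the solution of~\eqref{eq:system} with initial
value $\sum_{i\le M}c_i\varphi_i$ and no source. Let
$Y\boldsymbol v:=(\langle v_{N_t},\varphi_i\rangle)_{i\le M}$. Then
$\norm{Vc}\le|c|$ and $|Y\boldsymbol v|\le\norm{\boldsymbol v}$. We consider the
rational function
\[
 \delta(\mu):=\det\big(Y(\mu I-E)^{-1}(I-E)V\big).
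\]

\begin{lemma}\label{lem:order}
Let $B$ have type $(a-1,s)$ with $a\ge1$, and let $s<M\le N_0$. Then $\delta$
vanishes at infinity to order at least $(M-s)N_t/a$.
\end{lemma}

\begin{proof}
We use the basis $(\varphi_i)$ at each time, which does not affect types. Then $Y$
selects a set $\mathcal F$ of $M$ coordinates at time $N_t$. The matrix
$X:=(I-E)V=BLV$ consists of $M$ columns of $BH$. If we assign time $0$ to these
columns, then $(X\ \ E)$ has type $(a,s)$ by~\eqref{eq:ext}.

The Schur complement formula and an expansion along the last $M$ rows give
\[
 \delta(\mu)\det(\mu I-E)=\pm\det\begin{pmatrix}\mu I-E&X\\Y&0\end{pmatrix}
 =\pm\det\big(X\ \ (\mu I-E)_{\bullet,\mathcal F^c}\big).
\]
We expand the last determinant by multilinearity. Let $U\subset\mathcal F^c$ be
the set of columns in which $-E$ is chosen instead of $\mu I$. The corresponding
term is $\pm\mu^{|\mathcal F^c|-|U|}$ times the minor of $(X\ \ E)$ with rows
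$\mathcal F\cup U$, whose columns are those of $X$ and those in $U$. After
division by $\det(\mu I-E)$, this term is $O(|\mu|^{-M-|U|})$.

Suppose that the minor is nonzero, and let $U(t)$ be the number of elements of $U$
with time $\le t$. Let $t\ge0$ and $t+a<N_t$. The minor has $M+U(t)$ columns with
time $\le t$, and they are linearly independent. It has $U(t+a)$ rows with time
$\le t+a$, and on the remaining rows these columns have rank at most $s$. Hence
\[
 M+U(t)\le U(t+a)+s .
\]
Summing over $t=0,a,2a,\dots$ gives $|U|\ge(M-s)(N_t/a-1)$. Therefore
$M+|U|\ge(M-s)N_t/a$.
\end{proof}

We now apply the maximum principle, as in the Bernstein--Walsh lemma. Complex
analysis was used by Nevanlinna~\cite{Nev} to limit the polynomial acceleration of
waveform relaxation.

\begin{lemma}\label{lem:lower}
Let $a\ge1$ and $1\le s<N_0$. For each $N_t$, let $B$ have type $(a-1,s)$, and
assume that $\sup_{N_t}\norm E<\infty$. Let $p$ be a polynomial of degree at most
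$k$, independent of $N_t$, with $p(1)=1$. Then
\[
 \liminf_{N_t\to\infty}\norm{p(E)}\ge e^{-ka\Lambda(s)} .
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(s)$ and choose $M$ with equality in~\eqref{eq:LambdaM}.
Suppose that $\norm{p(E)}\le\varepsilon<\varepsilon'<e^{-ka\Lambda}$ for
infinitely many $N_t$, and consider only those. Then $p$ is not constant. The set
$\mathcal G:=\{\mu:|p(\mu)|\ge\varepsilon'\}$ contains $1$ and has a compact
boundary. With $\tilde p_\mu(z):=(p(\mu)-p(z))/(\mu-z)$, we have
\[
 (\mu I-E)^{-1}=\tilde p_\mu(E)\,\big(p(\mu)I-p(E)\big)^{-1},\qquad\mu\in\mathcal G,
\]
and the last factor has norm at most $1/(\varepsilon'-\varepsilon)$. Thus $\delta$
has no pole in $\mathcal G$, and $|\delta|\le C$ on $\partial\mathcal G$, with $C$
independent of $N_t$.

Let $m:=\lceil(M-s)N_t/a\rceil$. By Lemma~\ref{lem:order}, the rational function
$\delta^kp^m$ is bounded at infinity. The maximum principle on
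$\mathcal G\cup\{\infty\}$ yields
\[
 |\delta(1)|^k\le C^k(\varepsilon')^m\le C^k(\varepsilon')^{(M-s)N_t/a}.
\]
On the other hand,
\[
 \delta(1)=\det(YV)=\prod_{i\le M}r_i^{N_t}=e^{-(M-s)N_t\Lambda}.
\]
Taking $N_t$-th roots and letting $N_t\to\infty$ gives
$\varepsilon'\ge e^{-ka\Lambda}$, a contradiction.
\end{proof}

For two levels, this bound is exact.

\begin{theorem}\label{thm:two}
Let $J=1$, $d\ge3$ and $\rho^*:=e^{-d\Lambda(N_1)}$.
\begin{enumerate}
\item[(i)] For every stationary method of reach $d$ and every fixed polynomial $p$
of degree at most $k$ with $p(1)=1$, we have
$\sup_{N_t}\norm{p(E)}\ge(\rho^*)^k$.
\item[(ii)] The infimum of $\rho$ over all stationary methods of reach $d$ equals
$\rho^*$.
\item[(iii)] For $D=1$ and fixed $\sigma>0$,
\[
 \lim_{h\to0}\rho^*=\Big(\frac{2}{1+\sqrt{1+4\sigma}}\Big)^{4d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} This follows from Lemma~\ref{lem:type}(i) and Lemma~\ref{lem:lower}.

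\emph{(ii)} Taking $p(z)=z^k$ in (i) gives $\rho\ge\rho^*$. For the converse, let
$\Lambda=\Lambda(N_1)$. We let mode $i$ use the coarse grid during a fraction
$x_i:=(1-\beta_i/\Lambda)_+<1$ of the time. By~\eqref{eq:Lambda},
$\sum_ix_i=N_1$.

Take an integer $b$ so large that $b_i:=\lfloor x_ib\rfloor$ satisfies
$4b_i\ge d$ whenever $x_i>0$, and put $c_i:=\sum_{l<i}b_l$. Mode $i$ receives the
cells of level $1$ whose numbers are congruent modulo $b$ to one of
$c_i+1,\dots,c_i+b_i$; this is McNaughton's wrap-around rule~\cite{McN}. Its
blocks are the maximal runs of such cells. Since $\sum_ib_i\le N_1b$, each residue
is used at most $N_1$ times, so this is a schedule.

Take the cycle of Lemma~\ref{lem:schedule}. For each mode $i$ and each time $n$
outside its blocks, add to $S_0$ the entries $r_i^{m-n+1}$, $n\le m<n+d$. The
result is a cycle of reach $d$. It acts on mode $i$ as $B_{\psi_i}$, where
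$\psi_i$ is unchanged on the blocks and $\psi_i(n)=\min\{n+d,N_t+1\}$ elsewhere.
This map is nondecreasing, because every block that contains neither $1$ nor $N_t$
has length at least $d$. In particular, $\norm E\le1$.

Divide the time axis into periods of length $4b$, each consisting of a gap
followed by a block of mode $i$, which is empty if $b_i=0$. An orbit of $\psi_i$
has at most $4(b-b_i)/d+1$ points in a gap and at most one in a block. It thus has
at most $m_i:=4(b-b_i)/d+2$ points per period. Hence either $\psi_i^k(n)=N_t+1$ or
$\psi_i^k(n)-n\ge4b(k/m_i-2)$. Lemma~\ref{lem:transport} gives
\[
 \rho\le\max_i\exp(-4b\beta_i/m_i).
\]
As $b\to\infty$, the quantity $4b\beta_i/m_i$ tends to
$d\beta_i/(1-x_i)=d\max\{\beta_i,\Lambda\}\ge d\Lambda$.

\emph{(iii)} Let $\beta(\theta):=\log(1+2\sigma-2\sigma\cos\theta)$ and
$y:=\sqrt{1+4\sigma}$. After division by $N_0$, the two sides
of~\eqref{eq:Lambda} converge to those of
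\begin{equation}\label{eq:limit}
 \frac1\pi\int_0^\pi\Big(1-\frac{\beta(\theta)}\Lambda\Big)_+d\theta=\frac12 .
\end{equation}
The left sides are nondecreasing in $\Lambda$, and their limit is strictly
increasing. Hence $\Lambda(N_1)$ converges to the solution of~\eqref{eq:limit}.
The mean value of $\beta$ is the classical integral
\[
 \bar\beta=\log\frac{1+2\sigma+y}2=2\log\frac{1+y}2 .
\]
Since $((1+y)/2)^2\ge y$, we have $2\bar\beta\ge\log y^2=\max\beta$. For
$\Lambda=2\bar\beta$ the positive part in~\eqref{eq:limit} can therefore be
dropped, and the equation holds.
\end{proof}

\begin{remark}
For $D=1$ and small $\sigma$, the optimal smoothing factor of~\cite{CGP} predicts
a reduction by $\exp(-2\nu\sigma+O(\sigma^2))$ per cycle. With the same reach
$d=\nu+3$, the limit in (iii) is $\exp(-4(\nu+3)\sigma+O(\sigma^2))$. As
$\sigma\to0$, replacing every component of the two-level cycle can thus improve
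the predicted rate by at most the factor $2(\nu+3)/\nu$. For the choice
$\nu_1=\nu_2=3$ of~\cite{CGP}, this factor is $3$.
\end{remark}

\begin{remark}
The one-step bound of~\cite{AGR} might suggest that the limit is set by the first
mode that does not fit on the coarse grid. For $D=1$ this would give
$r_{N_1+1}^d=(1+2\sigma)^{-d}$. The true limit is smaller, and for small $\sigma$
it is about the square of this number. It is better to share the coarse grid among
the modes than to reserve it for the smooth ones.
\end{remark}

We turn to an arbitrary number of levels.

\begin{theorem}\label{thm:stat}
Let $J\ge1$ and $d\ge3$.
\begin{enumerate}
\item[(i)] For every stationary method of reach $d$ and every fixed polynomial $p$
of degree at most $k$ with $p(1)=1$,
\[
 \sup_{N_t}\norm{p(E)}\ge\exp\big(-27D(d+3)\sigma k\big).
\]
\item[(ii)] There is a stationary method of reach $3$ with
$\norm{E^k}\le(1+\sigma)^{-(k-1)}$ for all $k\ge1$ and all $N_t$.
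\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} We use~\eqref{eq:LambdaM} with $M=N_{J-1}\ge2N_J$, and
then~\eqref{eq:weyl}, to get
$\Lambda(N_J)\le2\lambda_M\le8\pi^2D\sigma4^{-J}$. The claim follows from
Lemma~\ref{lem:type}(ii) and Lemma~\ref{lem:lower}, since $8\pi^2/3<27$.

\emph{(ii)} Give each mode in band $j<J$ all cells of level $j$. Give each mode
$i\le N_J$ the whole time interval as a single block. This is a schedule, and its
cycle solves exactly for the modes $i\le N_J$. In band $j$, the first application
of $\psi_i$ leads to the beginning of a cell, and each further one advances by
$4^j$ until $N_t+1$ is reached. We conclude by Lemma~\ref{lem:transport}
and~\eqref{eq:band}.
\end{proof}

\section{Comparison of stationary and changing cycles}\label{sec:change}

We now allow a different V-cycle in each iteration. We denote the iteration
matrices by $E_1,E_2,\dots$ and put $\mathcal E_k:=E_k\cdots E_1$.

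The possible gain is easiest to see for the oscillatory modes in one dimension.
Level $q$ has room for a fraction of about $2^{-q}$ of them. If they take turns, a
residual waits for about $2^q$ iterations and is then moved by up to $4^q$ time
steps. If the turns also advance by one cell per iteration, like synchronized
traffic lights, it never has to wait again. With $2^q$ of the order of $k$, it
travels a distance of the order of $k^3$ in $k$ iterations. The next theorem makes
this precise and shows that the order is optimal.

\begin{theorem}\label{thm:change}
Let $d\ge3$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] Let $k\ge1$ and $T_k:=\frac43(d+3)(4d+4)^{2/D}\,k^{1+2/D}$. Assume that
$2^{DJ}>4(d+1)k$ and $N_t>T_k$. Then any $k$ V-cycles of reach $d$ satisfy
\[
 \norm{\mathcal E_k}\ge(1+4D\sigma)^{-T_k}.
\]
\item[(ii)] For all $h$, $J$ and $N_t$, there is a sequence of V-cycles of reach
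$3$ such that
\[
 \norm{\mathcal E_k}\le(1+\sigma)^{-ck^{1+2/D}}\quad\text{for all }k\ge2^{D+3},
 \qquad c:=2^{-D-6-6/D}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} Let $q$ be the smallest integer with $2^{Dq}>4(d+1)k$. Then
$1\le q\le J$ and $4^q\le4\,(4(d+1)k)^{2/D}$. Take $a$ and $s$ from
Lemma~\ref{lem:type}(iii). The product $\hat E_k\cdots\hat E_1$ has type
$(ka,ks)$. Here $ka\le T_k$, and $ks<N_0$ by~\eqref{eq:dims}.

Consequently, there is an initial value $u_0\ne0$ for which the $k$-th iterate,
computed from the zero initial guess without a source term, vanishes at all times
$n>T_k$. The initial error is the solution $\boldsymbol u$, and
$\norm{\boldsymbol u}=|u_1|$. At time $n=\lfloor T_k\rfloor+1$ the error is still
$u_n$, and $|u_n|\ge(1+4D\sigma)^{-(n-1)}|u_1|$.

\emph{(ii)} The sequence consists of phases $q=0,1,2,\dots$. Phase $q$ has
$2\kappa$ cycles, where $\kappa=\kappa_q:=2^{D(q+1)+1}$. Let
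$j_0:=\max\{J-q,0\}$, and call the modes $i\le N_{j_0}$ \emph{low}.
By~\eqref{eq:dims},
\[
 \kappa N_J\ge N_{j_0},\qquad
 \kappa\,(N_{j+q}-N_{j+q+1})\ge\tfrac\kappa2N_{j+q}\ge N_j\quad(j<j_0).
\]
We can therefore split the low modes into $\kappa$ groups of size at most $N_J$,
and each band $j<j_0$ into $\kappa$ groups of size at most $N_{j+q}-N_{j+q+1}$.
In each case the groups, which may be empty, are numbered $g=1,\dots,\kappa$.
Cycle $l=1,\dots,2\kappa$ of the phase uses the following blocks.
\begin{itemize}
\item A low mode in group $g$ receives the whole time interval if
$g\equiv l\pmod\kappa$, and no block otherwise.
\item A mode in group $g$ of band $j<j_0$ receives the cells of level $j+q$ whose
numbers are congruent to $g+l$ modulo $\kappa$.
\end{itemize}
At any given time, one low group and one group of each band are active. For
$1\le j\le J$, the number of modes with a block of level $\ge j$ at that time is
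thus at most
\[
 N_J+\sum_{m=j}^{J-1}(N_m-N_{m+1})=N_j .
\]
So each cycle is defined by a schedule, and Lemma~\ref{lem:schedule} applies.

The phase solves exactly for every low mode. Consider a mode in band $j<j_0$, and
follow a time $n$ under its successive transport maps. The point stays in place
until its cell is scheduled, which happens in one of the first $\kappa$ cycles. It
then moves to the beginning of the next cell, and that cell is scheduled in the
next cycle. From then on it advances by $4^{j+q}$ in every cycle, until it reaches
$N_t+1$. Lemma~\ref{lem:transport} therefore applies to the whole phase with
$T=\kappa4^{j+q}$. By~\eqref{eq:band}, the product of the iteration matrices of
phase $q$ has norm at most $(1+\sigma)^{-\kappa_q4^q}$.

Every single iteration matrix has norm at most $1$, and phase $q$ is complete
after at most $4\kappa_q$ cycles in total. Given $k\ge4\kappa_0=2^{D+3}$, take the
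largest $q$ with $4\kappa_q\le k$. Then $\kappa_q>2^{-D-2}k$, and
\[
 \kappa_q4^q=\tfrac14\,\kappa_q(\kappa_q/2)^{2/D}\ge ck^{1+2/D}.\qedhere
\]
\end{proof}

We can now compare the two kinds of iteration on every hierarchy.

\begin{corollary}
Let $d\ge3$, $0<\sigma\le1$ and $0<\varepsilon\le1/2$. Consider the least number
of V-cycles of reach $d$ with which the error can be reduced by the factor
$\varepsilon$ for all $N_t$. Up to constants that depend only on $D$ and $d$, this
number is
\[
 \frac{\log(1/\varepsilon)}\sigma\quad\text{for stationary methods,}\qquad
 \min\Big\{\Big(\frac{\log(1/\varepsilon)}\sigma\Big)^{\frac D{D+2}},\,2^{DJ}\Big\}
 \quad\text{for changing cycles.}
\]
\end{corollary}

\begin{proof}
Since $\sigma/2\le\log(1+\sigma)\le\sigma$, the first claim follows from
Theorem~\ref{thm:stat}. For changing cycles, either $4(d+1)k\ge2^{DJ}$, or
Theorem~\ref{thm:change}(i) applies for large $N_t$ and gives
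$4D\sigma T_k\ge\log(1/\varepsilon)$. This proves the lower bound. The first term
of the minimum is achieved by Theorem~\ref{thm:change}(ii). For the second, give
the whole time interval to $N_J$ new modes in each cycle. This solves the problem
exactly in $\lceil N_0/N_J\rceil\le2^{D(J+1)}$ cycles.
\end{proof}

\begin{remark}
Changing only the damping parameters cannot produce this gain. For $D=1$, full
weighting annihilates the mode $\sin(\pi x/(2h))$, which has $\lambda_i=2\sigma$
and is preserved by block-Jacobi. Take it as the initial value, with no source and
a zero initial guess. Whatever the damping parameters are, the $k$-th iterate of
the algorithms in~\cite{CGP} vanishes after time $k\nu$. Hence
$\norm{\mathcal E_k}\ge(1+2\sigma)^{-k\nu}$ for $N_t>k\nu$.
\end{remark}

\begin{remark}
Theorems~\ref{thm:two} and~\ref{thm:stat} do not cover GMRES, whose polynomial
depends on the data. The bound of Theorem~\ref{thm:change}(i) does cover it, for a
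fixed preconditioner $B$. Indeed, imposing at most $s$ linear conditions on $u_0$
for each $l=0,\dots,k-1$ in turn makes $(BL)^lBHu_0$ vanish after time $(l+1)a$.
The whole Krylov space then vanishes after time $T_k$.
\end{remark}

\section{Conclusion}

We determined what can be gained on the grids of the direct coarsening strategy by
optimizing all components of a V-cycle of bounded reach. For stationary two-level
cycles the limit is given exactly by equation~\eqref{eq:Lambda}. For small
$\sigma$, the best stationary V-cycles need of the order of $\sigma^{-1}$
iterations. On deep hierarchies, the best changing cycles need of the order of
$\sigma^{-1/3}$, $\sigma^{-1/2}$ and $\sigma^{-3/5}$ iterations in one, two and
three dimensions. Within this class, the deterioration for small $\sigma$ is
therefore caused by the grids, and better components cannot replace a coarsening
rule that depends on $\sigma$, such as the one in~\cite{GN}.

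Our constructions respect the storage of each level and the reach in time of the
standard cycle, but they use the spatial eigenvectors and exact propagators. It
would be interesting to know how much of the gain from changing cycles remains
with transfer operators that are also local in space. Another open question is
whether GMRES with a stationary cycle can improve on the order $\sigma^{-1}$.

\end{document}
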